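# The Least Noise That Hides an Agent's Constraints in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private dual decomposition, each agent answers a price with its best response plus noise calibrated to the sensitivity of that response. We ask how far an agent with private constraints can lower the sensitivity, and the noise, by giving up a fraction $\alpha$ of its local surplus. The constraint set is to be hidden up to dilation by $e^{\eta}$. It lies in a public convex capacity set $B\subset\mathbb R^n$ in which each coordinate can be turned down. For every such $B$ and every ratio $\eta/\alpha$, we determine the least sensitivity up to universal constants. We also determine the least root-mean-square size of an $\epsilon$-differentially private message whose mean is an accurate response, allowing arbitrary data-dependent noise, except when $n^{-1/2}<\eta/\alpha<\epsilon$. For small $\eta/\alpha$ the two answers are of order $\frac{\eta}{\alpha}\max_B\|z\|_1$ and $\max_B\|z\|_2+\frac{\eta}{\alpha\epsilon}\max_B\|z\|_{2/3}$. The optimal message comes from an exponential mechanism on the price. We apply the results to distributed optimal power flow.

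## I. Introduction

Energy and traffic networks are increasingly operated by agents who coordinate through prices. An agent's replies to these prices reveal what it is able to do, and its limits and efficiencies are often commercially sensitive. Dobbe, Pu, Zhu, Ramchandran and Tomlin [1] let every agent choose its own level of differential privacy. Each agent adds Laplace noise in proportion to the sensitivity $\Theta$ of its local minimizer, taken uniformly over prices. The noise variances are then charged to a common *privacy budget*.

This framework covers private objectives and private constraints. Its analytical bounds on $\Theta$ concern the objective only, and for constraints $\Theta$ is left as a bilevel program to be estimated by sampling. At the same time, the underlying algorithm tolerates inexact local solutions. An agent could therefore be inexact on purpose. How small can it make $\Theta$, and how much of the budget does it really need?

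### Related Work

Han et al. [2] bound the sensitivity of the exact response for a box and one sum constraint with private right-hand sides. General bounds for the exact response depend on the conditioning of the active constraints [3], as does the Lipschitz bound of Pfrommer et al. [4] for log-barrier responses. Hsu et al. [5], Muñoz Medina et al. [6] and Benvenuti et al. [7] solve a single program with private constraints through a central curator.

The closest results on stable approximate solutions use the Steiner point. Its Lipschitz constant is of order $\sqrt n$, which is optimal for selecting points from Euclidean convex bodies [8]. Lauga and Vaiter [9] apply it to approximate subdifferentials, and Loginov et al. [10] bound its movement along nested sets through the Gaussian width of the domain. Liu et al. [11] stabilize graph relaxations by regularization. On the privacy side, Nikolov and Tang [12] characterize unbiased private mean estimation through enclosing ellipsoids. Our formula reduces to a quantity of that kind when no inexactness is allowed.

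Our constructions borrow random perturbation of linear costs [13], [14], one-point gradient estimates [15], the exponential mechanism [16], and a variant of the ball randomizer of Duchi et al. [17]. The $\ell_1+\ell_2$ splitting is classical; see [18]. The lower bounds use a correlation argument in the spirit of fingerprinting [19]. They also use the observation of McGregor et al. [20] that input bits stay nearly unbiased given a private output.

### Contributions

We give matching upper and lower bounds on the least sensitivity for each capacity set separately and at every adjacency radius. For small radii, the governing parameter is the total capacity $\max_B\|z\|_1$. For the unit simplex it equals $1$, whereas the dimension and the Gaussian width give $\sqrt n$ and $\sqrt{\log n}$.

We then drop the requirement that the noise be additive and construct a message of optimal size. For small adjacency radii, its noise term improves on Laplace noise calibrated to the least Euclidean sensitivity by a factor of order at least $\sqrt n$. Finally, we show that the distributed iteration remains accurate with these messages, and we compute each agent's necessary share of the budget.

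## II. Preliminaries and Problem Statement

The norm $\|\cdot\|$ is Euclidean. The product $x\circ y$ and the quotient $x/y$ of vectors are taken entrywise. We write $\asymp$ for equality up to universal constant factors.

**Problem II.1 (Distributed Optimization [1]).** Given strongly convex costs $f_i:\mathbb R^{n_i}\to\mathbb R$, convex sets $\mathbb C_i$ and selection matrices $E_i$,
$$\min_{z,v}\ \sum_{i=1}^M f_i(z_i)\quad\text{s.t.}\quad z_i\in\mathbb C_i,\quad z_i=E_iv .$$

We normalize $f_i(0)=0$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the consensus subspace $\{(E_iv)_i\}$. The algorithm of [1] is the iteration
$$\mu^0=0,\qquad \mu^k=\mu^{k-1}-\tau^k\,\Pi Z^k .\tag{1}$$
There, the message $Z_i^k$ is the minimizer of $f_i(z)-\langle\mu_i^{k-1},z\rangle$ over $\mathbb C_i$, plus Laplace noise. We now fix one agent and omit its index.

### A. Private Constraints

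**Definition II.2 (Capacity Set).** A capacity set is a compact convex set $B\subset\mathbb R^n$, $n\ge2$, such that $\theta\circ z\in B$ for all $z\in B$ and $\theta\in[0,1]^n$. We assume that no coordinate vanishes identically on $B$, and we put $G=\max_B\|z\|$.

Examples are boxes containing the origin, $\ell_p$ balls and packing polytopes. The set $B$ is public. The private constraint is any closed convex set $\mathbb C$ with $0\in\mathbb C\subseteq B$. The cost $f$ is arbitrary but fixed.

**Definition II.3 (Adjacency).** Two constraints $\mathbb C,\mathbb C'$ are adjacent if $e^{-\eta}\mathbb C\subseteq\mathbb C'$ and $e^{-\eta}\mathbb C'\subseteq\mathbb C$.

For example, $\{z\in B:Cz\le c\}$ and $\{z\in B:C'z\le c'\}$ are adjacent if each row satisfies
$$\max_{z\in B}|(C_j-C_j')z|+|c_j-c_j'|\le\eta\min(c_j,c_j').$$

### B. Responses and Messages

At price $\mu$, the agent's *surplus* is the concave function $U(z)=\langle\mu,z\rangle-f(z)$. Let $U^*_{\mathbb C}=\max_{\mathbb C}U\ge0$. A point $z$ is *$\alpha$-accurate* if
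$$z\in\mathbb C\qquad\text{and}\qquad U(z)\ge(1-\alpha)U^*_{\mathbb C}.$$
The $\alpha$-accurate points form a convex set.

**Definition II.4 (Response Rule).** A response rule assigns an $\alpha$-accurate point $z(\mathbb C,\mu)$ to each constraint and price. Its sensitivity $\Theta$ is the supremum of $\|z(\mathbb C,\mu)-z(\mathbb C',\mu)\|$ over all prices and adjacent pairs. The infimum of $\Theta$ over all response rules is $\Theta^\star$.

**Definition II.5 (Message Rule).** A message rule assigns a random vector $Z(\mathbb C,\mu)$ to each constraint and price. Its mean must be $\alpha$-accurate, and
$$\mathbb P\{Z(\mathbb C,\mu)\in S\}\le e^{\epsilon}\,\mathbb P\{Z(\mathbb C',\mu)\in S\}$$
must hold for all prices, adjacent pairs and Borel sets $S$. Its size is $V=\sup_{\mathbb C,\mu}(\mathbb E\|Z\|^2)^{1/2}$. The infimum of $V$ over all message rules is $V^\star$.

The scheme of [1] has $\alpha=0$, and $V^2$ corresponds to the term $G_i^2+\sigma_i^2$ in its suboptimality bound. Throughout, we assume
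$$0<\eta\le\tfrac1{32},\qquad 0\le\alpha\le\tfrac1{32},\qquad 0<\epsilon\le1,$$
and we set $r=\eta/\max(\alpha,\eta)\in(0,1]$.

## III. Main Results

For $w\ge0$, let $T(w)=\max_{z\in B}\sum_jw_j|z_j|$. For a positive vector $s$ and a number $\varrho>0$, let
$$\mathcal T(s,\varrho)=\max\{T(w/s):\ w\ge0,\ \|w\|_\infty\le r,\ \|w\|\le\varrho\}.$$
Our answers are expressed through
$$\Phi=\mathcal T(\mathbf 1,\sqrt r),\qquad \Psi=\min_{s>0,\ \|s\|=1}\mathcal T(s,1).\tag{2}$$
The minimum is attained, since $\mathcal T(s,1)\to\infty$ when an entry of $s$ tends to zero.

### A. The Perturbed Local Problem

Suppose that $\eta\le\alpha$ and $U^*_{\mathbb C}>0$. Fix $s$ and $\varrho$, and write $\mathcal T=\mathcal T(s,\varrho)$. For $\xi\in[-1,1]^n$, define
$$F_{\mathbb C}(\xi)=\max_{a,b}\ \frac{U(a+b)}{U^*_{\mathbb C}}+\frac\alpha4\left[\frac r{\mathcal T}\langle\xi,a/s\rangle-\frac{\varrho^2}{\mathcal T^2}\|b/s\|^2\right]\tag{3}$$
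subject to
$$a+b\in\mathbb C,\qquad a\in B,\qquad r\|a/s\|_1\le\mathcal T,\qquad \varrho\|b/s\|\le\mathcal T .$$
The decision is thus split into a part $a$, which sees a perturbed price, and a part $b$, which is regularized. The objective is strictly concave, so there is a unique maximizer $(a_{\mathbb C}(\xi),b_{\mathbb C}(\xi))$.

**Lemma III.1 (Stability of the Perturbed Problem).** For every $\xi$ and all adjacent $\mathbb C,\mathbb C'$:

1. The point $a_{\mathbb C}+b_{\mathbb C}$ is $\alpha$-accurate, and $1-\alpha/2\le F_{\mathbb C}\le1+\alpha/4$.
2. $F_{\mathbb C}$ is continuously differentiable, with $\nabla F_{\mathbb C}=\frac{\eta}{4\mathcal T}\,a_{\mathbb C}/s$.
3. $|F_{\mathbb C}-F_{\mathbb C'}|\le3\eta$.
4. $\|(b_{\mathbb C}-b_{\mathbb C'})/s\|\le6\sqrt r\,\mathcal T/\varrho$.

We perturb the price using the classical cosine-squared density on $[-1,1]^n$ and its score:
$$q(\xi)=\prod_j\cos^2(\pi\xi_j/2),\qquad W_j(\xi)=-\partial_j\log q=\pi\tan(\pi\xi_j/2).$$
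Proofs omitted from this section are in Section VII.

### B. The Least Sensitivity

**Theorem III.2 (Least Sensitivity).** For every capacity set and every cost,
$$\Phi/204\le\Theta^\star\le44\,\Phi .$$
For $\eta\le\alpha$, the upper bound is achieved by the rule $\mathbb E_{\xi\sim q}[a_{\mathbb C}(\xi)+b_{\mathbb C}(\xi)]$ with $s=\mathbf 1$ and $\varrho=\sqrt r$. The lower bound already holds for a fixed box cut by one private linear inequality.

If $\alpha\le\eta$, then $\Phi=G$. In particular, the exact response has sensitivity of order $G$ however small $\eta$ is. Some inexactness is necessary to gain anything from a narrow adjacency relation.

### C. The Least Noise

The following rule privately selects a price perturbation and reports its score.

> **Algorithm 1** (message rule for $\eta\le\alpha$)
>
> **Require:** $\mathbb C$, $\mu$, a minimizer $s$ in (2), and $\varrho=1$. If $U^*_{\mathbb C}=0$, send $0$ and stop.
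>
> 1. Draw $\xi$ with density proportional to $q(\xi)\exp\big(\epsilon F_{\mathbb C}(\xi)/(12\eta)\big)$.
> 2. Set $x=b_{\mathbb C}(\xi)/(\Psi s)$. Draw $\gamma\in\mathbb R^n$ with density $1+\frac\epsilon5\|x\|\operatorname{sgn}\langle x,\gamma\rangle$ relative to the standard Gaussian law.
> 3. Send $Z=\frac{\Psi}{\epsilon}\,s\circ\big(48\,W(\xi)+5\sqrt{\pi/2}\,\gamma\big)$.

**Theorem III.3 (Least Noise).** For every capacity set and every cost,
$$V^\star\le2G+220\,\Psi/\epsilon ,$$
and Algorithm 1 achieves this bound when $\eta\le\alpha$. If $r\le n^{-1/2}$ or $\epsilon\le r$, then
$$V^\star\asymp G+\Psi/\epsilon .$$
In particular, this holds for every $r$ when $\epsilon\le n^{-1/2}$.

By Lemma III.1(1), Step 1 can be carried out by rejection sampling from $q$. This takes at most $e^{\epsilon/(16r)}$ solutions of (3) on average.

### D. Closed Forms in Special Cases

Let $N=\max_{z\in B}\sum_j|z_j|^{2/3}$, so that $N^{3/2}=\max_B\|z\|_{2/3}$.

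**Lemma III.4 (Special Cases).**

1. If $r\le1/n$, then $\Phi=r\max_B\|z\|_1$.
2. If $r\le n^{-1/2}$, then $rN^{3/2}\le\Psi\le r(2N)^{3/2}$.
3. If $B$ is invariant under permutations of the coordinates, then $\Psi=\sqrt n\,\mathcal T(\mathbf 1,1)$.

For the ball of radius $G$, we obtain $\Phi=G\min(r\sqrt n,\sqrt r)$ and $\Psi=G\min(rn,\sqrt n)$.

### E. Convergence of the Distributed Iteration

A standard dual subgradient argument shows that accuracy in the mean and a bounded size are all that (1) needs. Write $f(z)=\sum_if_i(z_i)$, and let $f^*$ be the optimal value of Problem II.1. Choose $\Delta>0$ with $f\ge-\Delta$ on $\prod_iB_i$.

**Theorem III.5 (Privacy and Suboptimality).** Suppose that agent $i$ uses, with fresh randomness in each of $K$ iterations, a message rule with accuracy $\alpha>0$, privacy level $\epsilon_i/K$ and size at most $V_i$. Put $V^2=\sum_iV_i^2$ and $\tau^k=\tau=2\alpha\Delta/V^2$. Let $\bar z^k$ be the conditional mean of $Z^k$ given the past, and let $\hat z=\frac1K\sum_k\bar z^k$. Then the whole transcript is $\epsilon_i$-differentially private for $\mathbb C_i$, we have $\hat z_i\in\mathbb C_i$, and
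$$\mathbb Ef(\hat z)\le f^*+2\alpha\Delta,\qquad \mathbb E\|\Pi\hat z\|\le\frac{2V}{\sqrt{\alpha K}} .$$

*Proof.* Earlier messages determine the prices, so privacy follows by composition. Feasibility follows by convexity.

Each $\mu^k$ is orthogonal to the optimal solution $z^*$. Comparing each agent's surplus with its surplus at $z_i^*$ therefore gives
$$f(\bar z^k)\le(1-\alpha)f^*+\langle\mu^{k-1},\bar z^k\rangle .$$
From (1),
$$\mathbb E\|\mu^k\|^2\le\mathbb E\|\mu^{k-1}\|^2-2\tau\,\mathbb E\langle\mu^{k-1},\bar z^k\rangle+\tau^2V^2 .$$
Summing over $k$ and using convexity,
$$\mathbb Ef(\hat z)+\frac{\mathbb E\|\mu^K\|^2}{2\tau K}\le(1-\alpha)f^*+\alpha\Delta .$$
Since $-\Delta\le f^*\le0$, this gives the cost bound. It also gives $\mathbb E\|\mu^K/(\tau K)\|^2\le(1+\alpha)V^2/(\alpha K)$. Finally,
$$\Pi\hat z=-\frac{\mu^K}{\tau K}-\frac1K\sum_k\Pi(Z^k-\bar z^k),$$
and the last term has second moment at most $V^2/K$. We conclude using $\sqrt{1+\alpha}+\sqrt\alpha\le2$. ∎

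## IV. Application: Distributed Optimal Power Flow

### A. Feeder Model and Private Information

Consider an aggregator that controls $n$ resources on a radial feeder. Let $u_j\ge0$ be the output of resource $j$, measured from a safe operating point. Let $\mathcal D_e$ be the set of resources downstream of branch $e$. The public ratings define the capacity set
$$B=\Big\{u:\ 0\le u_j\le\bar u_j,\ \ \sum_{j\in\mathcal D_e}u_j\le\bar P_e\ \text{ for all }e\Big\}.$$
The private set $\mathbb C\subseteq B$ reflects availability, loss factors and contracts that couple the resources. This protects more constraint data than the power flow example of [1], whose private constraints are bounds on single resources.

### B. Interpreting the Bounds

Take equal ratings $\bar u$ and one branch limit $k\bar u$, where $k\in\{1,\dots,n\}$. Then $G=\bar u\sqrt k$, and $T(w)$ is $\bar u$ times the sum of the $k$ largest entries of $w$. Hence
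$$\Phi=\bar u\min(rk,\sqrt{rk}),\qquad \Psi=\bar u\sqrt n\,\min(rk,\sqrt k).$$
Laplace noise with density proportional to $e^{-\epsilon\|\delta\|/\Theta}$ has root-mean-square norm $\sqrt{n(n+1)}\,\Theta/\epsilon$. This gives the following orders of magnitude.

| Message | Size $V$ |
|---|---|
| Exact response with Laplace noise | $n\bar u\sqrt k/\epsilon$ |
| Least sensitive response with Laplace noise | $G+n\bar u\min(rk,\sqrt{rk})/\epsilon$ |
| Rule of Theorem III.3 (upper bound) | $G+\sqrt n\,\bar u\min(rk,\sqrt k)/\epsilon$ |

The least sensitivity depends on the branch limit but not on the number of resources. It starts to fall as soon as $\alpha$ exceeds $\eta$. For $\epsilon\le n^{-1/2}$, the least noise starts to fall only when $\alpha$ exceeds about $\eta\sqrt k$.

## V. How Much of the Privacy Budget Must an Agent Claim?

Suppose that $r_i=\eta_i/\alpha\le n_i^{-1/2}$ and $\epsilon_i\le K$ for all agents. By Theorem III.3 and Lemma III.4, the smallest total that can enter Theorem III.5 is
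$$\sum_iV_i^2\asymp\sum_iG_i^2+\frac{K^2}{\alpha^2}\sum_i\frac{\eta_i^2N_i^3}{\epsilon_i^2}.$$
The second term is the unavoidable demand on the budget.

To equalize privacy levels, [1] proposes noise magnitudes proportional to $\Theta_i$. With optimal messages, the weights should be $\eta_iN_i^{3/2}$, and the sensitivity does not determine these. For example, divide a fixed total capacity equally among $n$ devices. For $r\le1/n$, the order of $\Theta^\star$ does not depend on $n$, while the variance claimed grows linearly in $n$.

## VI. Conclusions and Future Work

We found the least sensitivity of an accurate response for every capacity set. We also found the least size of a private message, except when $n^{-1/2}<r<\epsilon$, where our upper bound is not shown to be tight.

The lower bounds concern Definition II.3, and narrower families of constraints such as that of [2] can be cheaper to hide. They also concern rules that are accurate in the mean and private at each iteration. They do not cover schemes that perturb the data once and reuse it. General convex sets $B$ and efficient sampling for $\epsilon\gg r$ remain open.

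## VII. Supplementary Material

Put $\theta=e^{-\eta}$. Since $U$ is concave and $U(0)=0$, we have $U(\theta z)\ge\theta U(z)$. Adjacent sets therefore satisfy
$$\theta\,U^*_{\mathbb C}\le U^*_{\mathbb C'}\le U^*_{\mathbb C}/\theta .\tag{4}$$
If one of these values vanishes, so does the other, and all our rules return $0$ for both sets. In the upper bounds we may thus assume $U^*_{\mathbb C}>0$.

### A. Upper Bound in Theorem III.2

If $\alpha<\eta$, then $\Phi=G$, and the exact response has sensitivity at most $2G$.

Otherwise take $s=\mathbf 1$ and $\varrho=\sqrt r$, so that $\mathcal T=\Phi$. The stated rule is an average of accurate points, so it is accurate. Since $q$ vanishes on the boundary of the cube, Lemma III.1(2) and integration by parts give
$$\mathbb E_q\,a_{\mathbb C}=\frac{4\Phi}\eta\,\mathbb E_q[F_{\mathbb C}W].$$
The functions $W_j/\pi$ are orthonormal in $L^2(q)$. By Bessel's inequality and Lemma III.1(3),
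$$\|\mathbb E_q(a_{\mathbb C}-a_{\mathbb C'})\|\le\frac{4\Phi}\eta\cdot\pi\cdot3\eta=12\pi\Phi .$$
By Lemma III.1(4), the part $b$ contributes at most $6\Phi$. Finally, $12\pi+6<44$. ∎

### B. Upper Bound in Theorem III.3

First let $\eta\le\alpha$. Put $\beta=\epsilon/(12\eta)$, and note that $\mathcal T=\Psi$ and $\|x\|\le1$.

*Privacy.* By Lemma III.1(3), the density of $\xi$ changes between adjacent sets by a factor of at most $e^{6\eta\beta}=e^{\epsilon/2}$. The conditional density of $\gamma$ changes by a factor of at most $(1+\epsilon/5)/(1-\epsilon/5)\le e^{\epsilon/2}$. The message is a public function of $(\xi,\gamma)$.

*Mean.* Write $Z=Z^a+Z^b$ for the two terms in Step 3. From $\int\partial_j(qe^{\beta F})\,d\xi=0$ we get $\mathbb EW_j=\mathbb E[\beta\partial_jF]$. By Lemma III.1(2),
$$\beta\,\partial_jF=\frac{\epsilon\,a_j}{48\Psi s_j}.\tag{5}$$
Thus $\mathbb EZ^a=\mathbb Ea$. Also $\mathbb E[\gamma\mid\xi]=\frac\epsilon5\sqrt{2/\pi}\,x$, so $\mathbb EZ^b=\mathbb Eb$. Hence $\mathbb EZ$ is an average of accurate points.

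*Size.* The function $W_jq$ vanishes at $\xi_j=\pm1$, and $\partial_j(W_jq)=\frac12(\pi^2-W_j^2)q$ is bounded. From $\int\partial_j(W_jqe^{\beta F})\,d\xi=0$ we obtain
$$\mathbb EW_j^2=\pi^2+2\,\mathbb E[W_j\,\beta\partial_jF]\le\pi^2+\tfrac12\mathbb EW_j^2+2\,\mathbb E(\beta\partial_jF)^2 .$$
So $\mathbb EW_j^2\le2\pi^2+4\,\mathbb E(\beta\partial_jF)^2$. Multiply by $(48\Psi s_j/\epsilon)^2$ and sum over $j$. Using (5), $\|s\|=1$ and $a\in B$,
$$\mathbb E\|Z^a\|^2\le2\pi^2(48\Psi/\epsilon)^2+4G^2 .$$
The density of $\gamma$ differs from the Gaussian density by an odd function, so $\mathbb E\gamma_j^2=1$. Therefore $\mathbb E\|Z^b\|^2=\frac{25\pi}2(\Psi/\epsilon)^2$. The bound follows from $48\pi\sqrt2+5\sqrt{\pi/2}<220$.

If $\alpha<\eta$, then $r=1$ and $\|z/s\|\le\Psi$ on $B$. Apply Step 2 with the exact response in place of $b$, and send $Z^b$ alone. The same calculations apply. ∎

### C. A Family of Hard Constraints

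An $\alpha$-accurate point is also $\max(\alpha,\eta)$-accurate. In the lower bounds we may therefore assume $\eta\le\alpha$, so that $\alpha r=\eta$.

Fix an index $l$, and let $\zeta\ne0$ be a point of $B$ on the $l$-th axis. Let $D\subseteq B\cap\{z_l=0\}$ be closed and convex, with $0\in D$. For a continuous convex function $\phi:D\to[0,2]$, put
$$\mathbb C_\phi=\big\{\tfrac12(x+h\zeta):\ x\in D,\ \ 0\le h\le1-8\alpha\phi(x)\big\}.$$
This set is closed and convex, contains $0$, and lies in $B$. We use the single price $\mu=2\Lambda\zeta/\|\zeta\|^2$, where $\Lambda>0$ satisfies $\max_B|f|\le\alpha\Lambda/2$.

**Lemma VII.1 (Chains).** The sets $\mathbb C_\phi$ and $\mathbb C_{\phi'}$ are joined by at most $1+16\|\phi-\phi'\|_\infty/r$ adjacency steps.

*Proof.* By linear interpolation between $\phi$ and $\phi'$, it suffices to prove adjacency when $\|\phi-\phi'\|_\infty\le r/16$. Let $(x,h)$ describe a point of $\mathbb C_\phi$. Then $h+8\alpha\phi'(x)\le1+\eta/2$, and $8\alpha\phi'(0)\le1/2$. By convexity,
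$$\theta h+8\alpha\phi'(\theta x)\le\theta(1+\eta/2)+(1-\theta)/2\le1,$$
because $\theta\eta\le1-\theta$. So $\theta\mathbb C_\phi\subseteq\mathbb C_{\phi'}$, and the other inclusion is symmetric. ∎

Now choose $t\in D$ and $u\ge0$ such that

- $P:=\sum_ju_j|t_j|>0$;
- $D$ contains the box $[0,t]$ with opposite corners $0$ and $t$;
- $\sum_ju_j|x_j|\le P$ for all $x\in D$.

Put $\omega_j=u_j|t_j|/P$ and $\hat u_j=u_j\operatorname{sgn}t_j$. Then $\sum_j\omega_j=1$ and $\hat u_l=0$. For $y\in\{\pm1\}^n$, define
$$t^y=t\circ\frac{\mathbf 1+y}2,\qquad \phi_y(x)=\frac1P\sum_ju_j|x_j-t_j^y|\in[0,2].$$
These functions satisfy
$$\|\phi_y-\phi_{y'}\|_\infty\le d(y,y'):=\sum_{j:\,y_j\ne y_j'}\omega_j .\tag{6}$$

**Lemma VII.2 (Correlation).** If $z(y)$ is $\alpha$-accurate for $\mathbb C_{\phi_y}$ for each $y$, and $Y$ is uniform on $\{\pm1\}^n$, then
$$\mathbb E\sum_j\hat u_jY_jz_j(Y)\ge P/8 .$$

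*Proof.* The point with $x=t^y$ and $h=1$ is feasible, so the optimal surplus is at least $\Lambda(1-\alpha/2)$. Write $z(y)=\frac12(x+h\zeta)$. Accuracy gives $h+\alpha/2\ge(1-\alpha)(1-\alpha/2)$. Hence $h\ge1-2\alpha$, and so $\phi_y(x)\le1/4$. It follows that
$$2\sum_j\hat u_jy_jz_j(y)=\sum_j\hat u_jy_jx_j\ge\sum_j\hat u_jy_jt_j^y-P/4 .$$
The last sum has mean $P/2$. ∎

### D. Lower Bound in Theorem III.2

Choose $u\ge0$ and $z\in B$ with $\|u\|_\infty\le r$, $\|u\|^2\le r$ and $\sum_ju_j|z_j|=\Phi$. Let $l$ minimize $u_l|z_l|$, and obtain $t$ from $z$ by setting that coordinate to zero. Then $P\ge\Phi/2$.

Take $D=[0,t]$. Every $\phi_y$ is affine on $D$, and so are the interpolating functions of Lemma VII.1. All constraints used below are therefore one fixed box cut by one linear inequality.

Partition the coordinates greedily, closing a group $I$ as soon as $\|u_I\|^2\ge r^2$. Every group has $\|u_I\|\le\sqrt2\,r$, and there are at most $1/r+1\le2/r$ groups. Let $Y^I$ be $Y$ with the signs in $I$ reversed. For a response rule of sensitivity $\Theta$, Lemma VII.1 and (6) give
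$$\begin{aligned}2\,\mathbb E\sum_{j\in I}\hat u_jY_jz_j(Y)&=\mathbb E\sum_{j\in I}\hat u_jY_j\big(z_j(Y)-z_j(Y^I)\big)\\&\le\sqrt2\,r\,\Theta\Big(1+\frac{16}r\sum_{j\in I}\omega_j\Big).\end{aligned}$$
Sum over the groups and apply Lemma VII.2. This yields $P/4\le18\sqrt2\,\Theta$, and hence $\Phi\le144\sqrt2\,\Theta\le204\,\Theta$. ∎

### E. Lower Bound in Theorem III.3

Fix a message rule of finite size $V$. Take $\mathbb C=B$, and let $\mu$ be a large multiple of a point of $B$ of norm $G$. Every accurate point then has norm at least $G/2$, so $V\ge G/2$. It remains to bound $\Psi$ by a constant multiple of $\epsilon V$.

**Lemma VII.3 (Posterior Bound).** In the setting of Section VII-C, let $Z$ be the message for $\mathbb C_{\phi_Y}$ with $Y$ uniform, and put $\sigma_j=(\mathbb EZ_j^2)^{1/2}$. Then
$$\frac P8\le\frac{8\epsilon}r\sum_j\omega_ju_j\sigma_j+2\epsilon\|u\circ\sigma\| .\tag{7}$$

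*Proof.* Let $p(y)=e^{\ell(y)}$ be the posterior law of $Y$ given $Z$, and put $\lambda=16\epsilon/r$. By privacy, Lemma VII.1 and (6), almost surely
$$|\ell(y)-\ell(y')|\le\epsilon+\lambda\,d(y,y')\qquad\text{for all }y,y'.$$
Define $\ell_0(y)=\min_{y'}[\ell(y')+\lambda d(y,y')]$. This function is $\lambda$-Lipschitz for $d$, and $\ell-\epsilon\le\ell_0\le\ell$. Let $p_0$ be the law proportional to $e^{\ell_0}$. Then $e^{-\epsilon}\le p/p_0\le e^\epsilon$, so $|p/p_0-1|\le2\epsilon$.

Under $p_0$, the odds of $y_j=1$ given $y_1,\dots,y_{j-1}$ lie between $e^{-\lambda\omega_j}$ and $e^{\lambda\omega_j}$. The conditional mean $m_j$ of $y_j$ therefore satisfies $|m_j|\le\tanh(\lambda\omega_j/2)\le8\epsilon\omega_j/r$.

For any vector $c$, the martingale sum $S=\sum_jc_j(y_j-m_j)$ has mean zero and second moment at most $\|c\|^2$ under $p_0$. Thus
$$\mathbb E_pS=\mathbb E_{p_0}[(p/p_0-1)S]\le2\epsilon\|c\|,$$
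and consequently
$$\mathbb E_p\langle c,y\rangle\le\frac{8\epsilon}r\sum_j\omega_j|c_j|+2\epsilon\|c\| .$$
Take $c=\hat u\circ Z$ and average over $Z$. By Jensen's inequality, the right side averages to at most the right side of (7). By Lemma VII.2 with $z(y)=\mathbb E[Z\mid Y=y]$, the left side averages to at least $P/8$. ∎

*The case $r\le n^{-1/2}$.* Let $z\in B$ attain $N$, and let $l$ minimize $|z_l|$. Obtain $t$ from $z$ by setting to zero coordinate $l$ and all coordinates with $|z_j|^{2/3}<N/(4n)$. Take $D=[0,t]$, with $u_j=|t_j|^{-1/3}$ on the support of $t$ and $u_j=0$ elsewhere.

Then $N/4\le P\le N$, and $u_j\le2\sqrt{n/N}\le2/(r\sqrt P)$. Since $\|\sigma\|\le V$, the Cauchy–Schwarz inequality gives
$$\sum_j\omega_ju_j\sigma_j=\frac1P\sum_j|t_j|^{1/3}\sigma_j\le\frac V{\sqrt P}.$$
Now (7) gives $P/8\le12\epsilon V/(r\sqrt P)$, so $rN^{3/2}\le768\,\epsilon V$. Lemma III.4(2) completes this case.

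*The case $\epsilon\le r$.* Here we choose the hard family after inspecting the noise of the rule. For $l=1,2$, let $D_l=B\cap\{z_l=0\}$, and fix the corresponding $\zeta$ and price. Let $\sigma_j^{(l)}$ be the root-mean-square of $Z_j$ for the constraint $\mathbb C_\phi$ with $D=D_l$ and $\phi=0$.

Let $s$ be the positive unit vector with $s_j^2$ proportional to $(\sigma_j^{(1)})^2+(\sigma_j^{(2)})^2+V^2/n$. Then $\sigma_j^{(l)}\le\sqrt3\,Vs_j$. By (2), there is $w\ge0$ with $\|w\|_\infty\le r$, $\|w\|\le1$ and $T(w/s)\ge\Psi$. Put $u=w/s$.

The maxima of $\sum_ju_j|x_j|$ over $D_1$ and over $D_2$ add up to at least $T(u)$. Choose $l$ with the larger maximum, and let $t$ attain it. Then $D=D_l$, $t$ and $u$ satisfy the conditions of Section VII-C, with $P\ge\Psi/2$.

Each $\mathbb C_{\phi_y}$ is at most $1+32/r$ adjacency steps from the constraint with $\phi=0$. Since $\epsilon\le r\le1$, the two message laws are within a factor $e^{33}$ of each other. Therefore $u_j\sigma_j\le\sqrt3\,e^{17}Vw_j$, and (7) gives
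$$\Psi/16\le10\sqrt3\,e^{17}\,\epsilon V .\qquad∎$$

### F. Proofs of Lemmas

*Proof of Lemma III.1.* The support function of $\{w:\|w\|_\infty\le r,\ \|w\|\le\varrho\}$ is the infimal convolution of $r\|\cdot\|_1$ and $\varrho\|\cdot\|$. Hence every $z\in B$ can be written as $a+b$ with
$$r\|a/s\|_1+\varrho\|b/s\|\le\mathcal T .$$
Clipping $a_j$ to the interval between $0$ and $z_j$ increases neither $|a_j|$ nor $|z_j-a_j|$, so we may take $a\in B$. Thus every point of $\mathbb C$ has a feasible splitting in (3).

Let $Q(a,b)$ be the second term of the objective in (3). It is concave, vanishes at the origin, and lies in $[-\alpha/2,\alpha/4]$ on the feasible set.

(1) Splitting the exact response gives $F_{\mathbb C}\ge1-\alpha/2$, and clearly $F_{\mathbb C}\le1+\alpha/4$. At the maximizer, $U(a+b)/U^*_{\mathbb C}=F_{\mathbb C}-Q\ge1-3\alpha/4$.

(2) The feasible set is compact and independent of $\xi$, and the maximizer is unique. The claim follows from Danskin's theorem and $\alpha r=\eta$.

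(3) Let $(a,b)$ be optimal for $\mathbb C$. Then $(\theta a,\theta b)$ is feasible for $\mathbb C'$. By concavity, (4) and $U(a+b)\ge0$, its objective value there is at least
$$\theta^2\frac{U(a+b)}{U^*_{\mathbb C}}+\theta Q(a,b)\ge F_{\mathbb C}-(1-\theta^2)-(1-\theta)\frac\alpha4\ge F_{\mathbb C}-3\eta .$$
Exchanging the two sets proves the claim.

(4) By the proof of (3), the pair $(\theta a,\theta b)$ is within $6\eta$ of optimal for $\mathbb C'$. Strong concavity in $b$ gives
$$\frac{\alpha\varrho^2}{4\mathcal T^2}\|(\theta b-b_{\mathbb C'})/s\|^2\le6\eta,$$
so $\|(\theta b-b_{\mathbb C'})/s\|\le\sqrt{24r}\,\mathcal T/\varrho$. Also $(1-\theta)\|b/s\|\le\eta\mathcal T/\varrho\le\sqrt r\,\mathcal T/\varrho$. Finally, $\sqrt{24}+1<6$. ∎

*Proof of Lemma III.4.* (1) The vector $w=r\mathbf 1$ is admissible and dominates all other admissible vectors.

(2) For the same reason, $\Psi=r\min_sT(\mathbf 1/s)$. For $\|s\|=1$, Hölder's inequality gives $\sum_j|z_j|^{2/3}\le(\sum_j|z_j|/s_j)^{2/3}$, which proves the lower bound.

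For the upper bound, let $\bar t$ maximize $\sum_jt_j^{2/3}$ over the convex hull of $\{|z|:z\in B\}$, and call the maximum $\bar N$. Separating positive and negative parts writes $\bar t=t^++t^-$ with $t^\pm\ge0$ and $t^+,-t^-\in B$. Hence $\bar N\le2N$.

Every $\bar t_j$ is positive, because $x^{2/3}$ has infinite slope at zero. First-order optimality then gives $\sum_j\bar t_j^{-1/3}|z_j|\le\bar N$ on $B$. So the unit vector with $s_j=\bar t_j^{1/3}/\sqrt{\bar N}$ satisfies $T(\mathbf 1/s)\le\bar N^{3/2}$.

(3) The function $s\mapsto\mathcal T(s,1)$ is convex, symmetric, and nonincreasing in each entry. Averaging $s$ over permutations and rescaling it to unit norm therefore cannot increase its value. ∎
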